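\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}

\title{Simplifying the Coverage Theory of Cheap Bootstrap Bagging Intervals: A Two-Bag Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging averages a base learner over $D$ random subsamples of size $k$ taken from $n$ observations. RoyChowdhury and Lam recently proved that, for a learner with bounded differences, a $t$-interval built from a fixed number of bootstrap replicates of this average has asymptotically valid coverage. Their proof passes through complete U- and V-statistics, the ANOVA decomposition, and a second projection taken under the empirical distribution. We give a short proof that uses none of these. By counting the repeated observations in two bags, we show in one second-moment computation that the bagged estimator and its replicates are close to a sample mean and its replicates. The argument covers subsampling with and without replacement at once. It also weakens the requirement $k^{4+\gamma}=o(n)$ to $k^2=o(n)$, and asks only that $kD/n\to\infty$. An example shows that exact coverage can fail when $k$ is of order $\sqrt n$.
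\end{abstract}

\section{Introduction}

Bagging \cite{Breiman} stabilizes a statistical procedure, called the base learner, by running it on many random subsamples and averaging the results. Random forests are the best-known example. Another is the estimation of lower bounds in stochastic optimization by averaging the optimal values of subsampled problems \cite{LamQian}.

Attaching a confidence interval to such an average is costly with the ordinary bootstrap, since each replicate needs a new ensemble. The cheap bootstrap of Lam \cite{Lam} needs only a fixed number of replicates, possibly one. RoyChowdhury and Lam \cite[Theorem~1]{RL} proved that it is valid for bagging when the subsample size grows and the ensemble is finite. The difficulty is that the data, the bootstrap resample and the subsamples are all random. Their proof first establishes a central limit theorem (CLT) for the infinite ensemble. It then proves a conditional CLT for the bootstrap version, matches the two variances, and transfers both results to the finite ensemble.

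The purpose of this paper is to prove their theorem directly. The simplification has two sources. First, we linearize the estimator and all its replicates with the same population influence function, so that no second influence function has to be analyzed. Second, we bound the linearization error in mean square over all the randomness together. The mean square of an average involves only two bags at a time. Two bags contribute no cross term unless they contain at least two repeats of the original observations, and it does not matter whether a repeat comes from the bootstrap or from the subsampling. One estimate therefore reduces the theorem to the case of a sample mean.

Beyond basic probability, the proof uses only the Efron--Stein and Berry--Esseen inequalities. It gives both conclusions of \cite[Theorem~1]{RL} under weaker hypotheses, and it gives \cite[Theorem~2]{RL}, on sampling with replacement, with no further work.

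Section~\ref{sec:setup} defines the estimator and the interval. Section~\ref{sec:existing} discusses earlier arguments, and Section~\ref{sec:approach} explains the present one. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:applications} treats applications and the limit on the subsample size. The complete proof of the coverage theorem is in Appendices~\ref{app:mean}--\ref{app:main}.

\section{Problem Setup}\label{sec:setup}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ observations in a space $\Xi$. The base learner is a symmetric measurable kernel $H_k:\Xi^k\to\mathbb R$. The target, the first-order projection, and its scaled variance are
\[
W_k=\E H_k(\xi_1,\dots,\xi_k),\qquad
g_k(x)=\E H_k(x,\xi_2,\dots,\xi_k)-W_k,\qquad
\sigma_k^2=k^2\Var g_k(\xi_1).
\]

\subsection{Bagging and Resampling Procedure}

Write $[n]=\{1,\dots,n\}$ and call $i$ the \emph{label} of $\xi_i$. A \emph{bag} is a vector $I=(i_1,\dots,i_k)\in[n]^k$, and $\xi_I=(\xi_{i_1},\dots,\xi_{i_k})$.

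Fix $B\ge1$. For $b=0,\dots,B$, dataset $b$ holds the observation $\xi_{\pi_b(a)}$ at \emph{position} $a\in[n]$. Dataset $0$ is the original sample, so $\pi_0$ is the identity. The others are bootstrap resamples, so for $b\ge1$ the values $\pi_b(1),\dots,\pi_b(n)$ are i.i.d.\ uniform on $[n]$.

To draw a bag from dataset $b$, choose positions $a_1,\dots,a_k$ uniformly without replacement and take $(\pi_b(a_1),\dots,\pi_b(a_k))$. In bagging with replacement, the positions are instead i.i.d.\ uniform. Draw $D$ bags $I^{b,1},\dots,I^{b,D}$ from each dataset and set
\[
U_b=\frac1D\sum_{d=1}^D H_k(\xi_{I^{b,d}}),\qquad b=0,\dots,B.
\]
The data, the maps $\pi_b$, and the position vectors of the different bags are mutually independent. Thus $U_0$ is the bagged estimator and $U_1,\dots,U_B$ are its bootstrap replicates.

\subsection{Confidence Intervals}

Fix $\alpha\in(0,1)$, and let $t$ be the $1-\alpha/2$ quantile of Student's distribution with $B$ degrees of freedom. The interval of \cite[Algorithm~1]{RL} is
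\[
\CI_n=[\,U_0\pm tS\,],\qquad S^2=\frac1B\sum_{b=1}^B(U_b-U_0)^2 .
\]
To allow for degenerate $\sigma_k$, that paper also considers a relaxed interval whose half-width is larger by $o_p(n^{-1/2})$. We make the enlargement explicit by writing, for a deterministic sequence $\eta_n>0$,
\[
\tilde\CI_n=\bigl[\,U_0\pm(tS+\eta_n n^{-1/2})\,\bigr].
\]

\paragraph{Notation.} The sizes $k=k_n$ and $D=D_n$ may depend on $n$. All limits, including those in conditions on $\sigma_k$, are taken as $n\to\infty$ along these sequences. The symbols $\E$ and $\pr$ refer to all the randomness, and $\pr^*$ is probability given the data.

\section{Existing Approaches and Challenges}\label{sec:existing}

The proof in \cite{RL} is the only earlier proof of the coverage theorem that we know. Table~\ref{tab:compare} sets its steps beside ours.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
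\begin{tabular}{>{\raggedright\arraybackslash}p{0.24\textwidth}>{\raggedright\arraybackslash}p{0.44\textwidth}>{\raggedright\arraybackslash}p{0.22\textwidth}}
\toprule
Task & Proof in \cite{RL} (numbering of \cite{RL}) & This paper\\
\midrule
Linearize the estimator & ANOVA decomposition of the complete U-statistic (Lemmas 1--2) & Proposition~\ref{prop:linear}\\
Linearize a replicate & Empirical H\'ajek projection and a variance ratio (Lemma 6, Theorem 4) & The same estimate\\
Allow finite $D$ & Lemmas 7--8 and a conditional Slutsky theorem & The same estimate\\
Match the variances & U- and V-statistics of a symmetrized product kernel (Lemma 6, Claim 1, Theorems 8--9) & Sample variance of bounded variables\\
Recenter a replicate & Comparison of U- and V-statistics (Theorem 8) & Not needed\\
Allow replacement & Lemmas 9--10 and a separate transfer argument & No extra step\\
\bottomrule
\end{tabular}
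\caption{The steps of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{The Route through Complete U-Statistics}

The analysis in \cite{RL} starts from the average of $H_k$ over all $\binom nk$ subsamples. Its bootstrap version is projected under the empirical distribution, which creates two further problems. The projection has a random variance, which must be compared with $\sigma_k^2$ through a kernel in about $2k$ variables. It is also centered at the complete V-statistic, which must be compared with the complete U-statistic. The bound used for the last comparison is $O(k^2/n)$, and this is negligible on the scale $n^{-1/2}$ only when $k=o(n^{1/4})$.

\subsection{Related Linearization and Bootstrap Results}

CLTs for ensembles with growing $k$ appear in \cite{MH,PCM} for sampling without replacement and in \cite{ZMH} for sampling with replacement. For optimal-value kernels, Lam and Qian \cite{LamQian} use coupling to prove CLTs for $k$ up to roughly $\sqrt n$ under both schemes. These CLTs concern the estimator and do not give its joint law with bootstrap replicates. Barthel and Jentsch \cite{BJ} prove consistency of a corrected Efron bootstrap for generalized U-statistics of growing order. Their theorem takes convergence of the empirical projections and an empirical tail condition as hypotheses, which would still have to be verified here.

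Several ingredients of our proof are borrowed. Subtracting the first-order projection and sorting covariances by overlap go back to Hoeffding \cite{Hoeffding}, and the corresponding variance expansion for incomplete U-statistics to Blom \cite{Blom}. Bickel and Freedman \cite{BF} justified the bootstrap for means and for U-statistics of order two. The closest precedent for our method is Dehling and Wendler \cite[Lemma~3.7]{DW}. For a fixed kernel of order two, they apply the population decomposition to the resample and bound the unconditional second moment of the remainder. The conditioning argument in Proposition~\ref{prop:mean} and the $t$-pivot are due to Lam \cite{Lam}. From \cite{RL} we keep the bound on $g_k$, the use of the Efron--Stein and Berry--Esseen inequalities, and the final split according to the size of $\sigma_k$. What we add is the two-bag estimate of Lemmas~\ref{lem:fixed} and~\ref{lem:random}, which handles growing $k$, finite $D$ and bootstrap ties together.

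\section{Our Approach: Counting Repeats in Two Bags}\label{sec:approach}

For any bag $I$, with or without ties, write
\begin{equation}\label{eq:split}
H_k(\xi_I)=W_k+G_I+R_I,\qquad G_I=\sum_{j=1}^k g_k(\xi_{i_j}).
\end{equation}
This defines the remainder $R_I$. Averaging over the bags of dataset $b$ gives $U_b=W_k+\bar G_b+\bar R_b$. The term $\bar G_b$ is a Monte Carlo estimate of the sample mean
\[
\bar Y_b=\frac1n\sum_{a=1}^n Y_{\pi_b(a)},\qquad\text{where } Y_i=k\,g_k(\xi_i).
\]
The task is therefore to show that $\bar R_b$ is small.

For two bags $I$ and $J$, let $r(I,J)$ be the number of \emph{repeats}, that is, of entries in the concatenated list $(i_1,\dots,i_k,j_1,\dots,j_k)$ that equal an earlier entry. We show that $\E R_IR_J$ vanishes when $r\le1$ and is $O(r^2/k^2)$ in general. For two random bags from one dataset, $\E\,r(r-1)=O(k^4/n^2)$. The cross terms in $\E\bar R_b^2$ thus contribute $O(k^2/n^2)$, while the diagonal terms contribute $O(1/(kD))$.

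\section{Main Theory}\label{sec:main}

We state the coverage results for the two sampling schemes, and then the two propositions from which they follow.

\subsection{Inference for Bagging without Replacement}

\begin{assumption}[Bounded differences]\label{asm:diff}
There is a constant $K$, independent of $n$, such that almost surely
\[
|H_k(\xi_I)-H_k(\xi_{I'})|\le K/k
\]
for all $I,I'\in[n]^k$ that differ in one entry.
\end{assumption}

\begin{assumption}[Growth of $k$ and $D$]\label{asm:growth}
The quantity $\rho_n=\Bigl(\dfrac{k^2}{n}+\dfrac{n}{kD}\Bigr)^{1/2}$ tends to zero.
\end{assumption}

\begin{theorem}\label{thm:U}
Suppose that Assumptions~\ref{asm:diff} and~\ref{asm:growth} hold and that positions are drawn without replacement. Fix any $B\ge1$.
\begin{enumerate}
\item[(a)] If $\eta_n/\rho_n\to\infty$, then
\[
\liminf_{n\to\infty}\pr(W_k\in\tilde\CI_n)\ge1-\alpha .
\]
In particular this holds for $\eta_n=\rho_n^{1/2}$, for which the enlargement is $o(n^{-1/2})$.
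\item[(b)] If $\liminf\sigma_k^2>0$, or more generally if $\sigma_k/\rho_n\to\infty$, then
\[
\lim_{n\to\infty}\pr(W_k\in\CI_n)=1-\alpha .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:U} contains \cite[Theorem~1]{RL}. Assumption~2 of that paper says that replacing the first $c$ arguments changes $H_k$ by at most $K_1c/k$, almost surely under both the population law and the bootstrap law. Every choice of labels has positive bootstrap probability and $H_k$ is symmetric, so the case $c=1$ gives our Assumption~\ref{asm:diff}. Assumptions~3 and~4 of \cite{RL} give $k^{4+4\epsilon}/n\to0$ and $n/(Dk^{1-2\epsilon})\to0$ for some $\epsilon>0$. Hence
\[
k^{\epsilon}\rho_n^2=\frac{k^{2+\epsilon}}{n}+\frac{n}{Dk^{1-\epsilon}}\to0 .
\]
So Assumption~\ref{asm:growth} holds, and part (a) also applies to $\eta_n=k^{-\epsilon/2}$, the enlargement used in the proof in \cite{RL}. Their Assumption~1, a bound on $|H_k|$ that is uniform in $k$, is not needed.

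\subsection{Inference for Bagging with Replacement}

The proof does not distinguish between the two sampling schemes. It therefore also gives the next result, which contains \cite[Theorem~2]{RL}.

\begin{theorem}\label{thm:V}
Theorem~\ref{thm:U} remains true when positions are drawn with replacement.
\end{theorem}

\subsection{Roadmap of the Proof}

The first proposition replaces each bagged estimator by a sample mean.

\begin{proposition}\label{prop:linear}
Suppose that Assumption~\ref{asm:diff} holds and $n\ge3k^2$. There is an absolute constant $C$ such that, under either sampling scheme,
\[
n\,\E\bigl(U_b-W_k-\bar Y_b\bigr)^2\le CK^2\rho_n^2,\qquad b=0,\dots,B.
\]
\end{proposition}

The second is the cheap bootstrap limit for a sample mean, in a form that lets the variance tend to zero.

\begin{proposition}\label{prop:mean}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and independent of the maps $\pi_b$, with a law that may depend on $n$. Suppose that $\E Y_i=0$, $\E Y_i^2=\sigma^2$ and $|Y_i|\le K$, where $K$ is fixed and $n\sigma^2\to\infty$. Then
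\[
\frac{\sqrt n}{\sigma}\bigl(\bar Y_0,\ \bar Y_1-\bar Y_0,\ \dots,\ \bar Y_B-\bar Y_0\bigr)\xrightarrow{d}(Z_0,\dots,Z_B),
\]
where $Z_0,\dots,Z_B$ are independent standard normal variables.
\end{proposition}

When $\sigma_k$ is much larger than $\rho_n$, the two propositions give exact coverage. Otherwise $U_0$ is so close to $W_k$ that the enlargement alone covers the target.

\section{Applications and Discussion}\label{sec:applications}

In stochastic optimization the kernel is $H_k(\xi_1,\dots,\xi_k)=\min_x k^{-1}\sum_{j=1}^kh(x,\xi_j)$. If $\sup_x|h(x,\xi_1)|\le M$ almost surely, then replacing one observation moves the objective uniformly by at most $2M/k$. Assumption~\ref{asm:diff} therefore holds with $K=2M$. For regression trees with large and stable leaves, bounded differences are verified in \cite[Proposition~1]{RL}. In both applications the coverage guarantees now hold whenever $k=o(\sqrt n)$ and $kD/n\to\infty$.

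For exact coverage, the condition $k=o(\sqrt n)$ cannot be relaxed to $k=O(\sqrt n)$. The obstruction is that a kernel may react to the ties in a bootstrap sample. The following example is not used in the proof of the theorems.

\begin{proposition}\label{prop:sharp}
Let the data be uniform on $[-1,1]$, and let
\[
H_k(x_1,\dots,x_k)=\frac1k\sum_{j=1}^kx_j+\frac1k\,\mathbf 1\{x_i=x_j\text{ for some }i\ne j\}.
\]
Take $k=\lfloor\sqrt n\rfloor$ and $D=n$, and draw positions without replacement. Then Assumption~\ref{asm:diff} holds, $\sigma_k^2=1/3$ and $kD/n\to\infty$, but $\lim\pr(W_k\in\CI_n)>1-\alpha$.
\end{proposition}

\appendix
\section{Appendix}

We use two textbook inequalities.
\begin{itemize}
\item \emph{Berry--Esseen} \cite[Section~XVI.5]{Feller}. If $X_1,\dots,X_n$ are i.i.d.\ with mean zero, variance $v^2>0$ and $|X_i|\le M$, then the distribution function of $\sum_iX_i/(v\sqrt n)$ is uniformly within $3\E|X_1|^3/(v^3\sqrt n)\le3M/(v\sqrt n)$ of the standard normal distribution function $\Phi$.
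\item \emph{Efron--Stein} \cite[Theorem~3.1]{BLM}. If $f$ is a square-integrable function of $k$ independent variables, and $f^{(j)}$ is its value when the $j$th variable is replaced by an independent copy, then $\Var f\le\frac12\sum_{j=1}^k\E(f-f^{(j)})^2$.
\end{itemize}

\subsection{Cheap Bootstrap Validity for a Sample Mean}\label{app:mean}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Call the vector $(T_0,\dots,T_B)$, and let $s^2=n^{-1}\sum_iY_i^2-\bar Y_0^2$. Since $\Var(Y_i^2)\le K^2\sigma^2$,
\[
\E\,|s^2/\sigma^2-1|\le\frac{K}{\sigma\sqrt n}+\frac1n\to0 .
\]
Berry--Esseen gives $\pr(T_0\le x)\to\Phi(x)$. For $b\ge1$, given the data, the variables $Y_{\pi_b(a)}-\bar Y_0$ are i.i.d.\ with mean zero and variance $s^2$, and are bounded by $2K$. So when $s>0$, the probability $\pr^*(T_b\le x)$ is within $6K/(s\sqrt n)$ of $\Phi(x\sigma/s)$. It therefore tends to $\Phi(x)$ in probability. Finally, $T_1,\dots,T_B$ are independent given the data, so bounded convergence yields
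\[
\pr(T_0\le x_0,\dots,T_B\le x_B)
=\E\Bigl[\mathbf 1\{T_0\le x_0\}\prod_{b=1}^B\pr^*(T_b\le x_b)\Bigr]
\to\prod_{b=0}^B\Phi(x_b).\qedhere
\]
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

In this subsection Assumption~\ref{asm:diff} holds and $n\ge3k$. Each $H_k(\xi_I)$ is within $K$ of the independent value on a disjoint bag, so it is essentially bounded and all moments below exist. The identity
\[
g_k(\xi_1)=\E\bigl[H_k(\xi_1,\xi_2,\dots,\xi_k)-H_k(\xi_{k+1},\xi_2,\dots,\xi_k)\bigm|\xi_1\bigr]
\]
shows that $\E g_k(\xi_1)=0$ and $|g_k(\xi_1)|\le K/k$ almost surely. By \eqref{eq:split}, changing one entry of $I$ therefore changes $R_I$ by at most $L/k$, where $L=3K$. If $I$ has distinct entries, then
\begin{equation}\label{eq:distinct}
\E[R_I\mid\xi_i]=0\quad\text{for every }i\in[n],\qquad\qquad \E R_I^2\le\frac{L^2}{2k}.
\end{equation}
The first statement follows from the definition of $g_k$ and the symmetry of $H_k$. The second is Efron--Stein, with an observation outside $I$ as the independent copy.

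\begin{lemma}[Two fixed bags]\label{lem:fixed}
For all $I,J\in[n]^k$, with $r=r(I,J)$,
\[
\E R_I^2\le\frac{L^2(1+4r)}{k},\qquad\qquad |\E R_IR_J|\le\frac{8L^2\,r(r-1)}{k^2}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the set of labels that occur more than once in the list $(I,J)$. A label occurring $\ell\ge2$ times accounts for $\ell-1\ge\ell/2$ repeats, so the labels in $A$ fill at most $2r$ entries. Form $I'$ by replacing the entries of $I$ that lie in $A$ with distinct labels absent from the list. This is possible because $n\ge3k$. Then $I'$ has distinct entries, none of them in $A$, and
\begin{equation}\label{eq:repair}
|R_I-R_{I'}|\le\frac Lk\min(2r,k).
\end{equation}
Since $\min(2r,k)^2\le2rk$, we have $\E R_I^2\le2\E R_{I'}^2+4L^2r/k$. The first bound now follows from \eqref{eq:distinct}.

Let $\F$ be the $\sigma$-field generated by $(\xi_i)_{i\in A}$. The two bags share no label outside $A$, so $R_I$ and $R_J$ are independent given $\F$, and
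\begin{equation}\label{eq:factor}
\E R_IR_J=\E\bigl[\E[R_I\mid\F]\;\E[R_J\mid\F]\bigr].
\end{equation}
If $r\le1$, then $|A|\le1$ and at least one of the two bags has distinct entries. Its conditional mean is zero by \eqref{eq:distinct}, so \eqref{eq:factor} vanishes. Now let $r\ge2$. The variable $R_{I'}$ has mean zero and is independent of $\F$, so \eqref{eq:repair} gives $|\E[R_I\mid\F]|\le2Lr/k$. The same bound holds for $J$. Thus $|\E R_IR_J|\le4L^2r^2/k^2\le8L^2r(r-1)/k^2$.
\end{proof}

\begin{lemma}[Two random bags]\label{lem:random}
Let $I$ and $J$ be two bags drawn from the same dataset $b\in\{0,\dots,B\}$, under either sampling scheme. Then $r=r(I,J)$ satisfies
\[
\E\,r\le\frac{12k^2}{n},\qquad\qquad \E\,r(r-1)\le\Bigl(\frac{12k^2}{n}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Reveal the $2k$ draws one at a time, each with its position and its label, and condition on the draws revealed so far. The next position is uniform on a set of at least $n-k\ge n/2$ positions, so it has been seen before with probability at most $4k/n$. At a new position, the label is new if $b=0$. If $b\ge1$, it is uniform on $[n]$ and has been seen before with probability at most $2k/n$.

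Each draw is therefore a repeat with conditional probability at most $p=6k/n$, and any two given draws are both repeats with probability at most $p^2$. Summing over draws, and over ordered pairs of different draws, gives $\E\,r\le2kp$ and $\E\,r(r-1)\le(2kp)^2$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By \eqref{eq:split}, $U_b-W_k-\bar Y_b=(\bar G_b-\bar Y_b)+\bar R_b$.

Given the data and $\pi_b$, the $D$ variables $G_{I^{b,d}}$ are i.i.d.\ with mean $\bar Y_b$. Each is a sum of $k$ draws from a finite population bounded by $K/k$. These draws are independent under sampling with replacement and nonpositively correlated under sampling without replacement, so the sum has variance at most $K^2/k$. Hence
\begin{equation}\label{eq:G}
\E(\bar G_b-\bar Y_b)^2\le\frac{K^2}{kD}.
\end{equation}

Next, let $I$ and $J$ be two random bags from dataset $b$. They are independent of the data, so we may apply Lemma~\ref{lem:fixed} given $(I,J)$ and then average using Lemma~\ref{lem:random}. This gives
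\[
\E\bar R_b^2=\frac1D\,\E R_I^2+\Bigl(1-\frac1D\Bigr)\E R_IR_J
\le\frac{L^2}{kD}\Bigl(1+\frac{48k^2}{n}\Bigr)+\frac{8L^2}{k^2}\Bigl(\frac{12k^2}{n}\Bigr)^2 .
\]
Since $k^2\le n$, both this bound and \eqref{eq:G} are at most an absolute constant times $K^2\bigl(1/(kD)+k^2/n^2\bigr)=K^2\rho_n^2/n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:U} and~\ref{thm:V}]
By Assumption~\ref{asm:growth}, $n\ge3k^2$ for all large $n$. The variables $Y_i=kg_k(\xi_i)$ have mean zero and variance $\sigma_k^2$, and are bounded by $K$.

\emph{Part (b).} Since $\rho_n\ge n^{-1/2}$, the hypothesis $\sigma_k/\rho_n\to\infty$ implies $n\sigma_k^2\to\infty$, so Proposition~\ref{prop:mean} applies. By Proposition~\ref{prop:linear}, $\sqrt n\,(U_b-W_k-\bar Y_b)/\sigma_k\to0$ in mean square for each $b$. Therefore
\[
\frac{\sqrt n}{\sigma_k}\bigl(U_0-W_k,\ U_1-U_0,\ \dots,\ U_B-U_0\bigr)\xrightarrow{d}(Z_0,\dots,Z_B).
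\]
We have $W_k\in\CI_n$ exactly when the vector on the left lies in the set
\[
\Bigl\{z\in\mathbb R^{B+1}:\ z_0^2\le\frac{t^2}{B}\sum_{b=1}^Bz_b^2\Bigr\}.
\]
This set has standard Gaussian measure $1-\alpha$ by the definition of $t$, and its boundary has measure zero. This proves (b). The argument is equally valid along any subsequence on which $\sigma_k/\rho_n\to\infty$.

\emph{Part (a).} Split the indices $n$ into two classes. Along those with $\sigma_k^2\ge\rho_n\eta_n$, we have $\sigma_k^2/\rho_n^2\ge\eta_n/\rho_n\to\infty$. Part (b) and the inclusion $\CI_n\subseteq\tilde\CI_n$ then give the claim. Along the remaining indices, Chebyshev's inequality, the identity $n\E\bar Y_0^2=\sigma_k^2$, and Proposition~\ref{prop:linear} give
\[
\pr(W_k\notin\tilde\CI_n)\le\frac{n\,\E(U_0-W_k)^2}{\eta_n^2}
\le\frac{2\sigma_k^2+2CK^2\rho_n^2}{\eta_n^2}
\le\frac{2\rho_n}{\eta_n}+\frac{2CK^2\rho_n^2}{\eta_n^2}\to0 .\qedhere
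\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:applications}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Assumption~\ref{asm:diff} holds with $K=3$. The observations are almost surely distinct, so $W_k=0$, $kg_k(x)=x$ and $\sigma_k^2=1/3$. Moreover, $kR_I$ is the indicator that $I$ contains a tie. Thus $\bar R_0=0$. For $b\ge1$, the labels in a bag are i.i.d.\ uniform given the positions, so its tie indicator has conditional mean
\[
1-\prod_{j=1}^{k-1}(1-j/n)\to q:=1-e^{-1/2}.
\]

Condition on the positions of two bags, and suppose that $m$ positions are shared. The event of a tie among the unshared positions of the second bag is independent of the first bag. A tie in the second bag that involves a shared position has probability at most $mk/n$. The two tie indicators therefore have conditional covariance at most $mk/n$. Their conditional means are constant and $\E m=k^2/n$, so
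\[
\Var(k\bar R_b)\le\frac1D+\frac{k^3}{n^2}\to0 .
\]
Hence $\sqrt n\,\bar R_b\to q$ in probability for $b\ge1$.

The bound \eqref{eq:G} did not use $n\ge3k^2$. Together with Proposition~\ref{prop:mean}, it now gives
\[
\pr(W_k\in\CI_n)\to\pr\Bigl(Z_0^2\le\frac{t^2}{B}\sum_{b=1}^B\bigl(Z_b+\sqrt3\,q\bigr)^2\Bigr).
\]
The limit exceeds $1-\alpha$, because a noncentral chi-squared variable is strictly stochastically larger than the central one with the same degrees of freedom.
\end{proof}

\end{document}
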